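\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cp}{\mathscr{C}}

\begin{document}

\title{The Asymptotic PIR Capacity of Complete Bipartite Graphs\\ with Side Ratio at Least $7/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from non-colluding servers that form the vertices of a graph, each edge being a file stored at its two ends. Sadeh, Gu and Tamo found the order of the capacity of the star $K_{1,n}$ and asked for the capacity of $K_{m,n}$. We determine it up to a factor $1+o(1)$ as $n\to\infty$, uniformly over $n\ge 7m/3$. With $\gamma=2-\sqrt2$, the optimal download per retrieved bit is asymptotically $2\sqrt{m(n+\gamma^2m)}-2\gamma m$ when $n/m\ge4\sqrt2-2$, and $m+n/2$ when $7/3\le n/m\le4\sqrt2-2$. For $1\le n/m<7/3$ our bounds are asymptotically within a factor $1.044$. The converse applies to all schemes, linear or not. For a fixed ratio it extends to all biregular bipartite graphs with $N$ vertices and $N^{2-o(1)}$ edges. We also show that every bipartite graph on $N$ vertices has capacity at least $\sqrt2/N$, and that every regular graph of degree $N^{1-o(1)}$ has capacity at most $(41/28+o(1))/N$.
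\end{abstract}

\section{Introduction}

A private information retrieval (PIR) scheme~\cite{CGKS} lets a user download one file from a group of servers while hiding its identity from each of them. For long files the cost is dominated by the download, and the best ratio of file size to download is called the capacity. Sun and Jafar~\cite{SJ17} computed it for servers that all hold the entire database. Raviv, Tamo and Yaakobi~\cite{RTY} proposed a model with far less replication, in which the servers are the vertices of a graph $G$ and every edge is a file held by its two endpoints.

Sadeh, Gu and Tamo~\cite{SGT} studied the capacity $\Cp(G)$ of this model without collusion. They proved that $\Cp(G)\le\min\{\Delta/|E|,1/\nu\}$, where $\Delta$ is the maximum degree and $\nu$ the matching number, and that stars satisfy $\Cp(K_{1,n})=\Theta(n^{-1/2})$. For complete bipartite graphs with $m\le n$ they recorded the bounds $1/(m+n)\le\Cp(K_{m,n})\le1/m$. They asked for the true value, and also whether their star scheme extends to bipartite graphs.

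The capacity is known for cycles~\cite{BU}, for paths~\cite{KMMTU} and for the star with four leaves~\cite{YJ}. For complete bipartite graphs, Kong \emph{et al.}~\cite{KMMTU} proved
\[
\frac1{2m\sqrt n+m}\le\Cp(K_{m,n})\le\frac1{\sqrt{2mn}-m/2}.
\]
Shanbhag and Krishnan~\cite{SK} achieved the rate $1/(m+n/2)$ on every graph that has an independent set of size $n$ and $m$ further vertices. This gives $4/(3N)$ for bipartite graphs on $N$ vertices. Ge \emph{et al.}~\cite{GWXZ} showed that $N\Cp(K_{N/2,N/2})\le1.5415+o(1)$, and that $4/3-o(1)\le N\Cp(K_N)\le1.3923+o(1)$. These results leave the leading constant of $\Cp(K_{m,n})$ open at every ratio $n/m$.

We find this constant for all ratios from $7/3$ onwards. Put $\gamma=2-\sqrt2$ and define the continuous functions
\[
F(\lambda)=\begin{cases}
\sqrt{2\lambda}&1\le\lambda\le2,\\
1+\lambda/2&2\le\lambda\le4\sqrt2-2,\\
2\sqrt{\lambda+\gamma^2}-2\gamma&\lambda\ge4\sqrt2-2,
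\end{cases}
\qquad
f(\lambda)=\begin{cases}
\dfrac{251+197\lambda}{328}&1\le\lambda\le7/3,\\[2mm]
F(\lambda)&\lambda\ge7/3.
\end{cases}
\]

\begin{theorem}\label{thm-main}
Let $1\le m\le n$ and $\lambda=n/m$. Then
\[
\frac1{mF(\lambda)}\le\Cp(K_{m,n})\le\frac{1+o(1)}{mf(\lambda)},
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $m$. The two bounds agree asymptotically whenever $n\ge7m/3$, and $F(\lambda)<1.044f(\lambda)$ for all $\lambda\ge1$.
\end{theorem}

For example, when $n=9m$ the earlier bounds place the optimal download between $3.74m$ and $5.5m$ file lengths, and its asymptotic value is $4.941\ldots m$. The star theorem of~\cite{SGT} follows by taking $m=1$. The middle piece of $F$ corresponds to the rate of~\cite{SK}. What is new in that range is that this rate is asymptotically optimal for $7/3\le\lambda\le4\sqrt2-2$. Both halves of the theorem extend to larger families of graphs, as listed in Table~\ref{table}.

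\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
Graph on $N=m+n$ vertices, $\lambda=n/m$&Capacity&Reference\\\hline\hline
$K_{m,n}$ with $\lambda\ge7/3$&$\Cp=\frac{1+o(1)}{mF(\lambda)}$&Theorem~\ref{thm-main}\\\hline
$K_{N/2,N/2}$&$\frac{\sqrt2}N\le\Cp\le\frac{41/28+o(1)}N$&Theorem~\ref{thm-main}\\\hline
Biregular, fixed $\lambda\ge7/3$, $N^{2-o(1)}$ edges&$\Cp=\frac{1+o(1)}{mF(\lambda)}$&Corollary~\ref{cor-dense}, Theorem~\ref{thm-cover}\\\hline
Regular of degree $N^{1-o(1)}$&$\Cp\le\frac{41/28+o(1)}N$&Corollary~\ref{cor-dense}\\\hline
With a vertex cover of size $m\le N/3$&$\Cp\ge\frac1{mF(\lambda)}$&Theorem~\ref{thm-cover}\\\hline
Bipartite&$\Cp\ge\frac{\sqrt2}N$&Corollary~\ref{cor-bip}\\\hline
\end{tabular}
\caption{Bounds proved in this paper. The $o(1)$ terms refer to $N\to\infty$.}\label{table}
\end{table}

Our converse starts from an entropic form of the iterated subspace intersections that Prakash and Krishnan~\cite{PK} used for linear regenerating codes. (Tian~\cite{Tian} has recently proved their bound without the linearity assumption.) We replace the intersections by conditionally independent copies, a device that goes back to Zhang and Yeung~\cite{ZY}. To reach the sharp constant we apply this procedure on both sides of the graph and average it with harmonic weights. The matching scheme uses random sums of two densities whose ratio is $\sqrt2$.

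Section~\ref{sec-problem} fixes the model. Section~\ref{sec-upper} proves the upper bounds. Sections~\ref{sec-unbalanced} and~\ref{sec-balanced} give the schemes for $\lambda\ge2$ and $\lambda\le2$, respectively, and Section~\ref{sec-conclusion} lists the questions that remain.

\section{Problem statement and notations}\label{sec-problem}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a sequence $X_1,\dots,X_n$, the symbols $X_{<j}$, $X_{\le j}$ and $X_{>j}$ denote the corresponding subsequences, and $X_{-j}$ is the sequence without $X_j$. The Lebesgue measure of a set of reals is denoted by $|\cdot|$.

Let $G$ be a simple graph on $N$ vertices. Each edge $e$ carries a file $W_e$, stored on both of its endpoints. The files are independent and uniform in $\mathbb F_2^L$, and \emph{all entropies are measured in units of $L$ bits}. To retrieve $W_\theta$, the user sends a random query $Q_v$ to every server $v$. The request $\theta$ and the queries are jointly independent of the files. Each server returns an answer $A_v$, which is a function of $Q_v$ and of the files it holds. Two conditions are imposed.

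\medskip
\textbf{Reliability:} For every request $\theta$ and every tuple of queries used for it, the answers determine $W_\theta$.

\medskip
\textbf{Privacy:} For every $v$, the distribution of $Q_v$ does not depend on $\theta$.

\medskip
The rate of a scheme is $1/\sum_vH(A_v)$, and $\Cp(G)$ is the supremum of the rates over all schemes and all $L$. We call $h_v=H(A_v\mid Q_v)\le H(A_v)$ the \emph{download} from $v$. Our converses bound $\sum_vh_v$ from below and our schemes have answers of fixed length, so the results also hold if the rate is defined as $1/\sum_vh_v$.

A scheme for $G$ restricts to every subgraph. The user draws the files outside the subgraph at random and appends them to the queries. This increases neither the downloads nor the lengths of the answers.

In $K_{m,n}$ we speak of $m$ \emph{left} and $n$ \emph{right} servers. Their answers are $A_1,\dots,A_m$ and $B_1,\dots,B_n$, and $W_{ij}$ is the file shared by left server $i$ and right server $j$. The average downloads from a left and from a right server are denoted by $c$ and $x$, so the total download is $mc+nx$.

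\section{Upper bounds for the PIR capacity}\label{sec-upper}

The general bound of~\cite{SGT} rests on the inequality $h_u+h_v\ge1$ for adjacent servers. Large complete bipartite graphs obey a stronger family of inequalities.

\begin{theorem}\label{thm-region}
For every $\lambda\ge1$ and $\varepsilon>0$ there is an integer $k$ such that every scheme for $K_{m,n}$ with $m,n\ge k$ satisfies
\[
c+\lambda x\ge f(\lambda)-\varepsilon .
\]
\end{theorem}

Here $\lambda$ is a free parameter and need not equal $n/m$. We prove the theorem in the next three subsections, and derive the capacity bounds in Section~\ref{sec-consequences}.

\subsection{Bounding the information in an answer via iterated copies}

Let $X_1,\dots,X_n$ be independent finite random variables, and let $A$ be a function of them. An \emph{observation} of $X_j$ is the output of a finite channel with input $X_j$. Different observations always use independent noise.

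We define observations $U_j^t$ of $X_j$ for $t\ge0$, called the \emph{layers} of $A$. Let $U_j^0$ be constant, and define the channel that produces $U_j^{t+1}$ by the equality in distribution
\begin{equation}\label{eq-layer}
\big(X_j,\,U_j^{t+1}\big)\ \sim\ \big(X_j,\,(A,U^t_{\le j},X_{>j})\big).
\end{equation}
This equality persists if another observation of $X_j$ is appended to both sides. Since the tuple on the right contains $U_j^t$, the layer $U_j^t$ is a degraded version of $U_j^{t+1}$.

As an illustration, suppose that $A$ is a list of sums of bits of distinct files, with no bit used twice. Then $U_j^t$ reveals exactly those bits of $X_j$ that occur in a sum with fewer than $t$ of the files $X_1,\dots,X_{j-1}$.

\begin{lemma}\label{lem-layers}
The layers have the following properties.
\begin{enumerate}
\item[(a)] For every $t\ge0$, $\ \sum_{j=1}^n\big(I(X_j;U_j^{t+1})-I(X_j;U_j^t)\big)\le H(A)$.
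\item[(b)] Fix $j$. Let $Z_i$ be an observation of $X_i$ for each $i\ne j$, and let the pair $(Y,Z_j)$ be an observation of $X_j$. Then
\[
\sum_{t\ge1}\Big(I(Y;A,Z_{\le n})-I(Y;U_j^t,Z_j)\Big)_+\le\sum_{i<j}I(X_i;Z_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq-layer} and independence, the $j$-th term in (a) equals
\[
I(X_j;A\mid U^t_{\le j},X_{>j})=I(X_j;A\mid U^t_{\le n},X_{>j}).
\]
By the chain rule, these terms add up to $I(X_{\le n};A\mid U^t_{\le n})\le H(A)$.

For (b), fix $t\ge0$ and put $T=(A,U^t_{\le j},X_{>j})$. The variables $Z_{>j}$ can be generated from $X_{>j}$, so
\begin{equation}\label{eq-split}
I(Y;A,Z_{\le n})\le I(Y;T,Z_{\le j})=I(Y;U_j^{t+1},Z_j)+I(Y;Z_{<j}\mid T,Z_j).
\end{equation}
The last term satisfies
\begin{align}
I(Y;Z_{<j}\mid T,Z_j)
&=H(Z_{<j}\mid T,Z_j)-\sum_{i<j}H(Z_i\mid T,Y,Z_{i+1},\dots,Z_j)\nonumber\\
&\le\sum_{i<j}\Big(H(Z_i\mid U_i^t)-H(Z_i\mid A,U^t_{\le i},X_{>i})\Big)\label{eq-cond}\\
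&=\sum_{i<j}\Big(H(Z_i\mid U_i^t)-H(Z_i\mid U_i^{t+1})\Big).\label{eq-tel}
\end{align}
In~\eqref{eq-cond} we used subadditivity for the first entropy. In each subtracted entropy we added $X_{>i}$ to the conditioning, after which all observations of $X_{i+1},\dots,X_j$, including $Y$, can be dropped. Equality~\eqref{eq-tel} follows from~\eqref{eq-layer}. Each difference in~\eqref{eq-tel} is nonnegative, and its sum over $t\ge0$ is at most $H(Z_i)-H(Z_i\mid X_i)$. Together with~\eqref{eq-split}, this proves (b).
\end{proof}

\subsection{Bounding the downloads via a system of integral inequalities}

We next attach three monotone functions to a sequence of schemes. For answers made of random sums, one may think of $p(s)$ and $r(s)$ as the fractions of a file that occur in sums of density at most $s$, at a left and at a right server respectively. The proof assumes nothing about the form of the answers.

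\begin{lemma}\label{lem-system}
Consider a sequence of schemes for $K_{m,n}$ with $m,n\to\infty$, whose average downloads converge to finite limits $c$ and $x$. Then there are a number $\beta\ge0$ and nondecreasing functions $p,q,r:(0,\infty)\to[0,1]$ such that $q\le\beta$ and
\begin{gather}
\int_0^\infty\frac{p(s)}{s^2}\,ds\le c,\qquad\int_0^\infty\frac{r(s)}{s^2}\,ds\le x,\label{S1}\\
\int_0^\infty\big(1-p(s)-q(s)\big)_+\,ds\le x,\label{S2}\\
\int_0^\infty\big(1-c-q(s)\big)_+\,ds\le x-\beta,\label{S3}\\
\int_0^\infty\big(q(s)-r(s')\big)_+\,ds'\le p(s)\qquad\text{for all }s>0.\label{S4}
\end{gather}
\end{lemma}

\begin{proof}
We first treat a single scheme, with average downloads $c$ and $x$. As in~\cite{SGT,KMMTU}, let the user relabel each side by a uniformly random permutation and announce the relabeling. This preserves reliability and privacy. Every left download is now $c$ and every right download is $x$. Moreover, a permutation of either side carries the joint distribution of the answer functions for one request to that for the permuted request.

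Every information quantity below is computed for a fixed tuple of queries and then averaged over the queries. By Jensen's inequality, Lemma~\ref{lem-layers}(b) remains true for the averaged quantities.

Let $U_{ij}^t$ be the layers of $A_i$ as a function of $W_{i1},\dots,W_{in}$. Let $V_{ij}^t$ be the layers of $B_j$ as a function of $W_{1j},\dots,W_{mj}$. Set
\[
p_j(t)=I(W_{ij};U_{ij}^t),\qquad r_i(t)=I(W_{ij};V_{ij}^t),\qquad\beta=H(B_j\mid W_{-i,j}).
\]
Each of these involves the query of a single server, so by privacy it does not depend on the request. When the request is $W_{ij}$, set also
\[
q_j(t)=I(W_{ij};B_j,U^t_{-i,j}).
\]
By symmetry, none of the four quantities depends on the indices missing from its name. The sequences $p_j,q_j,r_i$ are nondecreasing with values in $[0,1]$, and $p_j(0)=r_i(0)=0$. Data processing gives $q_j(t)\le I(W_{ij};B_j,W_{-i,j})=\beta\le x$.

Lemma~\ref{lem-layers}(a) gives, for every $t\ge1$,
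\begin{equation}\label{D1}
\sum_{j=1}^n\big(p_j(t)-p_j(t-1)\big)\le c,\qquad\sum_{i=1}^m\big(r_i(t)-r_i(t-1)\big)\le x.
\end{equation}
Now let the request be $W_{ij}$. We apply Lemma~\ref{lem-layers}(b) three times, always with $Y=W_{ij}$. Left servers hold disjoint sets of files. Hence, by induction on $t$, for any $R\subseteq[m]$ the layers of $(A_{i'})_{i'\in R}$ as a function of the columns $X_l=(W_{i'l})_{i'\in R}$ are the tuples $(U^t_{i'l})_{i'\in R}$.

First take $R=[m]$ and $Z_l=B_l$ for all $l$. Reliability gives $I(Y;A_{\le m},B_{\le n})=1$. Since $U_{ij}^t$ and $(B_j,U^t_{-i,j})$ are conditionally independent given $Y$, we have $I(Y;U^t_{ij},U^t_{-i,j},B_j)\le p_j(t)+q_j(t)$. Therefore
\begin{equation}\label{D2}
\sum_{t\ge1}\big(1-p_j(t)-q_j(t)\big)_+\le(j-1)x.
\end{equation}

Next take $R=[m]\setminus\{i\}$ and again $Z_l=B_l$. The file $W_{il}$ now serves as the noise of the channel from $X_l$ to $B_l$, and $I(X_l;B_l)=x-\beta$. Omitting $A_i$ loses at most $c$, that is, $I(Y;A_{-i},B_{\le n})\ge1-c$. Therefore
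\begin{equation}\label{D3}
\sum_{t\ge1}\big(1-c-q_j(t)\big)_+\le(j-1)(x-\beta).
\end{equation}

Finally, fix $t\ge0$ and apply the lemma to the function $B_j$ of $W_{1j},\dots,W_{mj}$, at position $i$. Take $Z_{i'}=U^t_{i'j}$ for $i'\ne i$, and let $Z_i$ be constant. This gives
\begin{equation}\label{D4}
\sum_{t'\ge1}\big(q_j(t)-r_i(t')\big)_+\le(i-1)p_j(t).
\end{equation}

We now average over the positions. With $\Lambda_n=\sum_{j\le n}1/j$, define
\[
p(s)=\frac1{\Lambda_n}\sum_{j=1}^n\frac{p_j(\lfloor sj\rfloor)}j,\qquad
q(s)=\frac1{\Lambda_n}\sum_{j=1}^n\frac{q_j(\lfloor sj\rfloor)}j,\qquad
r(s)=\frac1{\Lambda_m}\sum_{i=1}^m\frac{r_i(\lfloor si\rfloor)}i.
\]
Let $g(t)$ be the first sum in~\eqref{D1}, so that $0\le g(t)\le c$ and $\sum_tg(t)\le n$. Using $\int_{t/j}^\infty s^{-2}ds=j/t$ and separating $t\le n$ from $t>n$, we obtain
\[
\int_0^\infty\frac{p(s)}{s^2}\,ds=\frac1{\Lambda_n}\sum_{t\ge1}\frac{g(t)}t\le c+\frac1{\Lambda_n}.
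\]
In the same way, $\int_0^\infty r(s)s^{-2}ds\le x+1/\Lambda_m$. By convexity and~\eqref{D2},
\[
\int_0^\infty(1-p-q)_+\,ds\le\frac1{\Lambda_n}\sum_{j=1}^n\frac1{j^2}\sum_{t\ge0}\big(1-p_j(t)-q_j(t)\big)_+
\le\frac1{\Lambda_n}\sum_{j=1}^n\frac{1+(j-1)x}{j^2}\le x+\frac2{\Lambda_n}.
\]
The same computation turns~\eqref{D3} into~\eqref{S3} with an additive error of at most $2/\Lambda_n$. Applied to~\eqref{D4}, with the average taken over $i$, it gives
\[
\int_0^\infty\big(q_j(t)-r(s')\big)_+\,ds'\le p_j(t)+2/\Lambda_m .
\]
Putting $t=\lfloor sj\rfloor$ and averaging over $j$ yields~\eqref{S4} with error at most $2/\Lambda_m$, again by convexity.

Along the given sequence of schemes all these errors tend to zero. By Helly's selection theorem, there is a subsequence on which $\beta$ converges and $p,q,r$ converge at every point. By Fatou's lemma, the limits satisfy \eqref{S1}--\eqref{S4}.
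\end{proof}

\subsection{Solving the system}

The next lemma turns suitable multipliers into linear inequalities for $c$ and $x$.

\begin{lemma}\label{lem-dual}
Let $\kappa_1,\kappa_2,\kappa_3>0$ and $0\le\kappa_4\le\kappa_2$, and put
\[
M(k)=\inf_{\sigma>0}\Big(\sqrt{\sigma(\sigma+k)}-\sigma+\frac{\kappa_3}\sigma\Big).
\]
Suppose that
\begin{equation}\label{eq-admissible}
M(1)\ge1-\kappa_2\qquad\text{and}\qquad M(1+\kappa_2/\kappa_1)\ge1-\kappa_2+\kappa_4 .
\end{equation}
Then the limits $c,x$ in Lemma~\ref{lem-system} satisfy
\begin{equation}\label{eq-dual}
\Big(\frac1{4\kappa_1}+\kappa_4\Big)c+(\kappa_1+\kappa_2+\kappa_3)x\ge1+\kappa_4 .
\end{equation}
\end{lemma}

\begin{proof}
For $u,v>0$, define the generalized inverses
\[
\rho(u)=|\{s:p(s)<u\}|,\qquad\sigma(v)=|\{s:r(s)<v\}|.
\]
They are positive, because~\eqref{S1} forces $p(s),r(s)\to0$ as $s\to0$. Put
\[
y(v)=\int_0^\infty(v-r(s))_+\,ds=\int_0^v\sigma(v')\,dv',\qquad q_\infty=\sup_sq(s).
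\]
Inequality~\eqref{S4} says that $y(q(s))\le p(s)$. Hence $y$ is finite and absolutely continuous on $[0,q_\infty]$, and
\begin{equation}\label{eq-imp}
p(s)<y(v)\quad\Longrightarrow\quad q(s)<v .
\end{equation}
Let $b$ be the largest number in $[0,q_\infty]$ with $b+y(b)\le1$. We claim that for every $s$,
\[
\big(1-p(s)-q(s)\big)_+\ge\big(1-b-p(s)\big)_++\big|\{v\in(0,b):p(s)<y(v)\}\big| .
\]
If $p(s)<y(b)$, then $1-b-p(s)>0$, and by~\eqref{eq-imp} the measure on the right is at most $b-q(s)$. If $p(s)\ge y(b)$, that measure is zero, and either $b=q_\infty\ge q(s)$ or $1-b=y(b)\le p(s)$. This proves the claim. Integrating it and using~\eqref{S2}, we get
\begin{equation}\label{Q1}
x\ge\int_0^{1-b}\rho(u)\,du+\int_0^b\rho(y(v))\,dv .
\end{equation}

Let $b'=\min\{b,(1-c)_+\}$ and $d=(1-c-b)_+$. The integral in~\eqref{S3} is finite, so $q_\infty\ge1-c$. Thus $\beta\ge q_\infty\ge b+d$. That integral is at least $\int_0^{b'}|\{s:q(s)<v\}|\,dv$. Using~\eqref{eq-imp} and the definitions of $b'$ and $d$, we obtain
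\begin{equation}\label{Q2}
x\ge b+d+\int_0^{b'}\rho(y(v))\,dv,\qquad c\ge1-b'-d .
\end{equation}
By Fubini's theorem, \eqref{S1} gives
\begin{equation}\label{Q3}
x\ge\int_0^b\frac{dv}{\sigma(v)},\qquad c\ge\int_0^{1-b}\frac{du}{\rho(u)} .
\end{equation}

Multiply the five inequalities in \eqref{Q1}--\eqref{Q3} by $\kappa_1,\kappa_2,\kappa_4,\kappa_3$ and $1/(4\kappa_1)$, in this order, and add them. Discard the term $(\kappa_2-\kappa_4)d\ge0$, and substitute $u=y(v)$, $du=\sigma(v)\,dv$, on the range $u<y(b)$. Write $\sigma=\sigma(v)$ and $\tilde\rho=\rho(y(v))$, and let $\chi$ be the indicator of $v<b'$. The left side of~\eqref{eq-dual} is then at least
\[
\kappa_4+\int_{y(b)}^{1-b}\Big(\kappa_1\rho(u)+\frac1{4\kappa_1\rho(u)}\Big)du
+\int_0^b\Big(\big(\kappa_1(1+\sigma)+\kappa_2\chi\big)\tilde\rho+\frac\sigma{4\kappa_1\tilde\rho}+\frac{\kappa_3}\sigma+\kappa_2-\kappa_4\chi\Big)dv .
\]
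By the AM--GM inequality, the first integrand is at least $1$ and the second is at least
\[
\sqrt{\sigma\big(\sigma+1+\chi\kappa_2/\kappa_1\big)}+\frac{\kappa_3}\sigma+\kappa_2-\kappa_4\chi .
\]
By~\eqref{eq-admissible}, this is at least $1+\sigma$. The total is therefore at least $\kappa_4+(1-b-y(b))+(b+y(b))=1+\kappa_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-region}]
If the theorem fails, there are schemes with $m,n\to\infty$ and $c+\lambda x<f(\lambda)-\varepsilon$. Their average downloads are bounded, so they converge along a subsequence. It thus suffices to prove $c+\lambda x\ge f(\lambda)$ for the limits in Lemma~\ref{lem-system}.

To check~\eqref{eq-admissible}, we use the estimate
\begin{equation}\label{eq-M}
M(k)\ge\sqrt{8\kappa_3z}-\frac{\kappa_3(z+1)^2}k\qquad\text{for all }k,z>0 .
\end{equation}
Indeed, with $w=\sqrt{1+k/\sigma}$, the expression defining $M(k)$ equals $k/(w+1)+\kappa_3(w^2-1)/k$. Now use $w^2-1\ge2z(w+1)-(z+1)^2$ and then the AM--GM inequality.

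\smallskip
\emph{Case 1: $\lambda\ge4\sqrt2-2$.} Take
\[
\kappa_2=3-\tfrac74\sqrt2,\qquad\kappa_3=\tfrac34\sqrt2-1,\qquad\kappa_4=0,
\]
so that $\kappa_2+\kappa_3=\gamma$. With $z=\sqrt2$, \eqref{eq-M} gives $M(1)\ge(2\sqrt2-2)-\sqrt2/4=1-\kappa_2$. Since $M$ is nondecreasing, \eqref{eq-admissible} holds for every $\kappa_1>0$. Hence
\[
c+4\kappa_1(\kappa_1+\gamma)x\ge4\kappa_1 .
\]
For $2\kappa_1=\sqrt{\lambda+\gamma^2}-\gamma$, this is $c+\lambda x\ge F(\lambda)$.

\smallskip
\emph{Case 2: $7/3\le\lambda\le4\sqrt2-2$.} Keep $\kappa_2$ and $\kappa_3$, and take $\kappa_1=1/\sqrt2$. Then $1+\kappa_2/\kappa_1=3\sqrt2-5/2$, and \eqref{eq-M} with $z=2.3$ gives
\[
M(3\sqrt2-5/2)>1.0564-0.3791=0.6773 .
\]
As $1-\kappa_2<0.4749$, condition~\eqref{eq-admissible} holds for all $\kappa_4\in[0,0.202]$, and these values are smaller than $\kappa_2$. Inequality~\eqref{eq-dual} becomes
\[
c+\lambda x\ge1+\frac\lambda2\qquad\text{with}\qquad\lambda=\frac{2-1/\sqrt2}{\sqrt2/4+\kappa_4}.
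\]
As $\kappa_4$ runs from $0$ to $0.202$, this $\lambda$ decreases from $4\sqrt2-2$ to a value below $2.33$.

\smallskip
\emph{Case 3: $1\le\lambda\le7/3$.} Take $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(\frac25,\frac12,\frac18,\frac25)$. With $z=1$ and $z=2$, \eqref{eq-M} gives $M(1)\ge\frac12$ and $M(\frac94)\ge\sqrt2-\frac12>\frac9{10}$. Hence $\frac{41}{40}(c+x)\ge\frac75$, that is, $c+x\ge\frac{56}{41}=f(1)$. The function $f$ is affine on $[1,7/3]$, so a convex combination with Case~2 at $\lambda=7/3$ finishes the proof.
\end{proof}

\subsection{Bounding the capacity of complete bipartite and dense graphs}\label{sec-consequences}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-main}]
We must show that $\liminf\,(mc+nx)/(mf(\lambda))\ge1$ along every sequence of schemes with $n\to\infty$. Passing to a subsequence, we may assume that $\lambda=n/m$ tends to some $\lambda_0\in[1,\infty]$.

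If $\lambda_0$ is finite, then $m\to\infty$. Since $c+\lambda x\ge\min\{1,\lambda/\lambda_0\}(c+\lambda_0x)$, the claim follows from Theorem~\ref{thm-region} at $\lambda_0$ and the continuity of $f$.

Suppose that $\lambda_0=\infty$. Inequalities \eqref{D1} and~\eqref{D2} hold for all $m,n\ge1$. The former gives $\sum_jp_j(t)\le tc$. In the latter, keep only the terms with $t\le T=\lfloor\sqrt{mn}\rfloor-1$, use $q_j(t)\le x$, and sum over $j$. This yields
\[
Tn(1-x)\le\frac{T(T+1)}2\,c+\frac{n(n-1)}2\,x\le\frac n2(mc+nx).
\]
If $x>2/\sqrt\lambda$, then already $nx>2\sqrt{mn}$. Otherwise $mc+nx\ge2T(1-2/\sqrt\lambda)$. In both cases $mc+nx\ge(2-o(1))\sqrt{mn}$, which suffices because $f(\lambda)=F(\lambda)\le2\sqrt\lambda$ for large $\lambda$.

It remains to compare $f$ with $F$. On $[1,2]$, the AM--GM inequality gives
\[
f(\lambda)\ge\frac{\sqrt{2\cdot251\cdot197}}{328}\sqrt{2\lambda}>0.958\,F(\lambda).
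\]
On $[2,7/3]$ both functions are affine and they agree at $7/3$, so $f>0.958F$ there as well. Finally, $1/0.958<1.044$.
\end{proof}

Theorem~\ref{thm-region} also constrains the downloads in an arbitrary graph.

\begin{theorem}\label{thm-general}
For every $\lambda\ge1$ and $\varepsilon>0$ there are $\delta,D>0$ with the following property. In every scheme for a graph on $N$ vertices, all but at most $DN^{2-\delta}$ ordered pairs $(u,v)$ of adjacent servers satisfy $h_u+\lambda h_v\ge f(\lambda)-\varepsilon$.
\end{theorem}

\begin{proof}
Take $k$ from Theorem~\ref{thm-region}. View the violating pairs as the edges of a bipartite graph on two copies of the vertex set. Suppose that this graph contains $K_{k,k}$. Since $G$ has no loops, the two sides of this copy are disjoint sets of servers. Restricting the scheme to the copy and averaging over its edges gives $c+\lambda x<f(\lambda)-\varepsilon$, a contradiction. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, a bipartite graph with $N$ vertices on each side and no $K_{k,k}$ has $O_k(N^{2-1/k})$ edges.
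\end{proof}

A bipartite graph is \emph{biregular} if vertices on the same side have equal degrees. For the two families below, the general bound of~\cite{SGT} gives $1/m$ and $2/N$, respectively.

\begin{corollary}\label{cor-dense}
Let $G$ range over a sequence of graphs with $N\to\infty$ vertices and $N^{2-o(1)}$ edges.
\begin{enumerate}
\item[(a)] If $G$ is biregular with sides of sizes $m$ and $\lambda m$, where $\lambda\ge1$ is fixed, then $\Cp(G)\le(1+o(1))/(mf(\lambda))$.
\item[(b)] If $G$ is regular, then $\Cp(G)\le(41/28+o(1))/N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each fixed $\varepsilon$, the exceptional pairs in Theorem~\ref{thm-general} form a vanishing fraction of the adjacent pairs. In (a), direct the edges away from the side of size $m$. The average of $h_u+\lambda h_v$ over the edges is then $\frac1m\sum_vh_v$, so this quantity is at least $f(\lambda)-o(1)$. In (b), the average of $h_u+h_v$ over adjacent pairs is $\frac2N\sum_vh_v$, and it is at least $f(1)-o(1)=56/41-o(1)$.
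\end{proof}

\section{Retrieval schemes for graphs with a small vertex cover}\label{sec-unbalanced}

In this section we prove the lower bound of Theorem~\ref{thm-main} for $\lambda\ge2$. The scheme also accommodates files shared by two left servers, at no extra cost.

\begin{theorem}\label{thm-cover}
Let $n\ge2m$. Every graph $G$ on $m+n$ vertices with a vertex cover of size $m$ satisfies $\Cp(G)\ge1/(mF(n/m))$.
\end{theorem}

We describe a scheme by specifying which sums are added together to recover one bit. This is similar in spirit to the recovery patterns of~\cite{GWXZ}. In our version a server may contribute two sums that involve the same file.

\begin{definition}
A \emph{pattern} for the request $\theta$ gives each server $v$ a list of at most two subsets of the edges at $v$. Let $k_v(e)$ be the number of sets in this list that contain $e$. For each edge $e=uv$ we require that $k_u(e)+k_v(e)=1$ if $e=\theta$, and that $k_u(e),k_v(e)$ are both zero or both positive if $e\ne\theta$. We put $k(e)=\max\{k_u(e),k_v(e)\}$.
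\end{definition}

\begin{lemma}\label{lem-patterns}
Suppose that every server $v$ has weights $w_v(S)\ge0$ on the subsets $S$ of its edges, with $\sum_{S\ni e}w_v(S)\le1$ for each $e$. Suppose also that every request has a random pattern such that
\begin{enumerate}
\item[(i)] the expected number of occurrences of $S$ in the list of $v$ is at most $w_v(S)$, for all $v$ and $S$;
\item[(ii)] $\mathbb E\,k(e)\le1$ for every edge $e$.
\end{enumerate}
Then there is a scheme with answers of fixed length whose total length is at most $L\sum_{v,S}w_v(S)$ bits.
\end{lemma}

Appendix~\ref{app} contains the proof. Below, a \emph{$\rho$-random} subset contains each element independently with probability $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm-cover}]
It is enough to treat $K_{m,n}$ with all edges between left servers added. Fix $x\in(0,1/2]$ and put
\[
\rho_2=\frac x{1-\gamma x}\le\frac1{\sqrt2},\qquad\rho_1=\frac{\rho_2}{\sqrt2}\le\frac12,\qquad\xi=\Big(2-\frac1{\rho_2}\Big)_+\le2-\sqrt2 .
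\]
Direct substitution gives
\begin{equation}\label{eq-id}
2x\rho_1+(1-2x)\rho_2=x,\qquad\frac x{\rho_1}=2x+\sqrt2(1-2x),\qquad\frac x{\rho_1}+\frac{1-2x}{\rho_2}=\frac{(1-\gamma x)^2}x .
\end{equation}

\textbf{Weights:} A right server puts weight $x$ on the set of all its edges, and no weight elsewhere. At a left server we identify a set of edges with a pair $(J,K)$, where $J$ is a set of right servers and $K$ is a set of other left servers. Let $P_l$ be the distribution under which $J$ is $\rho_l$-random and, independently, $K$ is $\rho_1$-random. Each left server has the weights
\[
w=\frac x{\rho_1}P_1+\frac{1-2x}{\rho_2}P_2 .
\]
The sets containing a given edge have total weight $1-x$ if the edge goes to the right, and $(1-\gamma x)/\sqrt2$ otherwise. Both numbers are at most $1$.

\medskip
\textbf{Patterns:} Draw a $\rho_1$-random subset $\Gamma$ of the edges between left servers, leaving out $\theta$ if it is such an edge. This choice is independent of all others. In every set listed by a left server, the part $K$ is its neighborhood in $\Gamma$, so we specify only the part $J$. An \emph{active} right server lists the set of all its edges, and an inactive one lists nothing.

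Suppose first that $\theta$ joins a left server $a$ to a right server $b$. Use one of the following three patterns, in which $J$ is a subset of the right servers other than $b$.
\begin{enumerate}
\item[(a)] With probability $x$, let $J$ be $\rho_1$-random and activate $J\cup\{b\}$. Server $a$ lists $J$, and the other left servers list $J\cup\{b\}$.
\item[(b)] With probability $x$, let $J$ be $\rho_1$-random and activate $J$. Server $a$ lists $J\cup\{b\}$, and the other left servers list $J$.
\item[(c)] With probability $1-2x$, let $J$ be $\rho_2$-random and activate $J$. Server $a$ lists $J\cup\{b\}$. With conditional probability $1-\xi$, the other left servers list $J$. Otherwise they list two sets $J',J''$, formed by placing each element of $J$ independently in $J'$ only, in $J''$ only, or in both, with probabilities $1-1/\sqrt2$, $1-1/\sqrt2$ and $\sqrt2-1$. Thus $J'\cup J''=J$, and each of $J',J''$ is $\rho_1$-random.
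\end{enumerate}

Suppose next that $\theta$ joins two left servers $a$ and $a'$. Let $J$ be a subset of the right servers that is $\rho_1$-random with probability $2x$ and $\rho_2$-random otherwise. Activate $J$ and let every left server list $J$. Then add $\theta$ to the set of $a$ or to that of $a'$, according to a fair coin.

In all cases $\theta$ occurs exactly once, and every other edge occurs at both of its ends or at neither.

\medskip
\textbf{Condition (i):} A right server that holds $\theta$ is active only in (a), hence with probability $x$. Every other right server is active with probability $2x\rho_1+(1-2x)\rho_2=x$.

Consider the left servers when $\theta=ab$. The part $K$ has the same distribution in the patterns as in $w$, so we omit it. For $J$ not containing $b$, let $\pi_l$ be the probability of $J$ as a $\rho_l$-random subset of the right servers other than $b$. By~\eqref{eq-id}, the weights and the expected numbers of occurrences are as follows.
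\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
&J\cup\{b\}&J\\\hline
\text{weight}&x\pi_1+(1-2x)\pi_2&\big(x+\sqrt2(1-2x)\big)\pi_1+(1-2x)(1/\rho_2-1)\pi_2\\
\text{server }a&x\pi_1+(1-2x)\pi_2&x\pi_1\\
\text{other left servers}&x\pi_1&\big(x+2\xi(1-2x)\big)\pi_1+(1-2x)(1-\xi)\pi_2
\end{array}
\]
Since $2\xi<\sqrt2$ and $1-\xi\le1/\rho_2-1$, the first row dominates the other two.

When $\theta=aa'$, a left server other than $a,a'$ lists a set with distribution $2xP_1+(1-2x)P_2\le w$. For $a$ or $a'$, consider separately the sets that contain $\theta$ and those that do not. Within either family, the two densities of $J$ are used with probabilities $x$ and $(1-2x)/2$. Since $1-\rho_1\ge\rho_1$, the corresponding weights are at least $\rho_1\cdot x/\rho_1=x$ and $\rho_1(1-2x)/\rho_2=(1-2x)/\sqrt2$. The edges other than $\theta$ are distributed as in $P_1$ and $P_2$, so (i) holds here too.

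\medskip
\textbf{Condition (ii):} We always have $k(\theta)=1$. If $e\ne\theta$ joins a left server $u$ to a right server, then $k(e)=k_u(e)$, whose mean is at most $1-x$ by (i). If $e\ne\theta$ joins two left servers, then $\mathbb E\,k(e)\le2\rho_1\le1$.

\medskip
\textbf{Rate:} By~\eqref{eq-id}, with $\lambda=n/m$ the total weight is
\[
m\frac{(1-\gamma x)^2}x+nx=m\Big(\frac1x-2\gamma+(\lambda+\gamma^2)x\Big).
\]
If $\lambda\ge4-\gamma^2=4\sqrt2-2$, take $x=(\lambda+\gamma^2)^{-1/2}$. Otherwise take $x=1/2$. In both cases the total is $mF(\lambda)$, and Lemma~\ref{lem-patterns} applies.
\end{proof}

Combining this with the upper bound for $K_{m,N-m}$ identifies the worst case for a given size of vertex cover.

\begin{corollary}
As $N\to\infty$, uniformly over $1\le m\le3N/10$, the least capacity of a graph on $N$ vertices with a vertex cover of size $m$ is $(1+o(1))/\big(mF(N/m-1)\big)$.
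\end{corollary}

\section{Retrieval schemes for nearly balanced bipartite graphs}\label{sec-balanced}

The following scheme covers the remaining ratios and completes the proof of Theorem~\ref{thm-main}.

\begin{theorem}\label{thm-balanced}
If $m\le n\le2m$, then $\Cp(K_{m,n})\ge1/\sqrt{2mn}$.
\end{theorem}

\begin{proof}
Put $\sigma=\sqrt{n/(2m)}$ and $\rho=\sqrt{m/(2n)}$. Both lie in $[1/2,1]$, and $\rho\sigma=1/2$.

\medskip
\textbf{Weights:} A left server uses $\sigma$ times the distribution of a $\rho$-random subset of its edges. A right server uses $\rho$ times the distribution of a $\sigma$-random subset. At either end of an edge, the sets containing it have total weight $1/2$.

\medskip
\textbf{Patterns:} Let $\theta$ join the left server $a$ to the right server $b$. Activate each other left server with probability $\sigma$ and each other right server with probability $\rho$, all independently. Independently of these choices, select one column of the following table.
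\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|cccc}
\text{probability}&1-\rho&\rho-\frac12&\sigma-\frac12&1-\sigma\\\hline
\text{active among }a,b&a&a,b&a,b&b\\
\theta\text{ is given to}&a&a&b&b
\end{array}
\]
Each active server lists one set, consisting of its edges other than $\theta$ that lead to active servers. The edge $\theta$ is then added as the table indicates. Inactive servers list nothing. This is a pattern with $k(e)\le1$ for all $e$, so (ii) holds.

\medskip
\textbf{Condition (i):} Server $b$ is active with probability $\rho$, so the set of active right servers is $\rho$-random. A left server other than $a$ is active with probability $\sigma$, independently of this set, and so it meets its weights exactly. Server $a$ lists a set containing $\theta$ with probability $\frac12=\sigma\rho$, and a set avoiding $\theta$ with probability $\sigma-\frac12=\sigma(1-\rho)$. In both cases the rest of its set is $\rho$-random, so it also meets its weights exactly. The right side is symmetric.

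\medskip
\textbf{Rate:} The total weight is $m\sigma+n\rho=\sqrt{2mn}$, and Lemma~\ref{lem-patterns} applies.
\end{proof}

\begin{corollary}\label{cor-bip}
Every bipartite graph $G$ on $N$ vertices satisfies $\Cp(G)\ge\sqrt2/N$.
\end{corollary}

\begin{proof}
Let the sides have sizes $m\le n$. If $n\le2m$, use Theorem~\ref{thm-balanced} and $\sqrt{2mn}\le N/\sqrt2$. Otherwise, the scheme of Theorem~\ref{thm-cover} with $x=1/2$ has total download at most $m+n/2\le2N/3<N/\sqrt2$.
\end{proof}

\section{Concluding remarks and open questions}\label{sec-conclusion}

We determined the asymptotic capacity of $K_{m,n}$ for $n\ge7m/3$, and of biregular graphs with $N^{2-o(1)}$ edges at any fixed ratio in this range. The converse is asymptotic, so it does not give the exact capacity of an individual graph. For smaller ratios our bounds do not meet. Three questions remain.

\begin{enumerate}
\item[1)] What is the leading constant for $1\le n/m<7/3$? In the balanced case, $N\Cp(K_{N/2,N/2})$ is asymptotically between $\sqrt2\approx1.414$ and $41/28\approx1.464$.
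\item[2)] Is $1/\Cp(K_{m,n})=mF(n/m)-O(1)$ throughout the range $n\ge7m/3$? The harmonic averaging in Lemma~\ref{lem-system} converges too slowly to decide this.
\item[3)] Can the method be adapted to $K_N$? Our proof uses the fact that servers on the same side hold disjoint sets of files.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem-patterns}}\label{app}

There are finitely many patterns. The hypotheses are linear constraints with integer coefficients on the weights and the pattern probabilities. Hence they have a rational solution whose total weight is no larger. Let $L$ be a common denominator of such a solution. For each request $\theta$, fix a list of $L$ patterns in which every pattern appears with its prescribed frequency. The scheme hides the request by a random change of basis in each file, as in~\cite{SJ18}.

\begin{enumerate}
\item[(a)] For each edge $e$, independently, the user draws a uniformly random ordered basis of the space of linear functionals on $\mathbb F_2^L$. Each of the $L$ patterns is allotted $k(e)$ basis elements of its own. This is possible by (ii).
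\item[(b)] Within a pattern, at each endpoint $v$ of $e$ with $k_v(e)>0$, the user divides these $k(e)$ elements into $k_v(e)$ nonempty groups. The sums of the groups are attached to the sets in the list of $v$ that contain $e$, one to each set. Every listed set $S$ now defines a bit $\sum_{e\in S}\varphi_e(W_e)$, where $\varphi_e$ is the attached functional. We call it a sum of type $S$. The functionals that $v$ applies to $W_e$ are sums of disjoint nonempty sets of basis elements, so they are linearly independent.
\item[(c)] By (i), server $v$ has at most $Lw_v(S)$ sums of type $S$. The user adds dummy sums until there are exactly that many, keeping all the functionals that $v$ applies to each $W_e$ linearly independent. There is room for this, since their final number is $L\sum_{S\ni e}w_v(S)\le L$.
\item[(d)] The user sends each server its sums, sorted by type, and the server returns their values.
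\end{enumerate}
Apart from drawing the bases, all choices follow a fixed rule that depends only on $\theta$ and is expressed in the coordinates of those bases.

\medskip
\textbf{Rate:} Server $v$ returns exactly $L\sum_Sw_v(S)$ bits.

\medskip
\textbf{Privacy:} The sequence of types sent to $v$ does not depend on $\theta$. For each edge $e$ at $v$, the tuple of functionals in the query is the image of a fixed linearly independent tuple under a uniformly random invertible map. It is therefore uniform among the linearly independent tuples of its length. These tuples are independent for different edges, so the distribution of the query does not depend on $\theta$.

\medskip
\textbf{Reliability:} Add all the sums that belong to one pattern. For $e\ne\theta$, the two endpoints contribute the same functional of $W_e$, namely the sum of the basis elements allotted to the pattern, and so $W_e$ cancels. What remains is one basis functional of $W_\theta$. The $L$ patterns give all $L$ basis functionals, and these determine $W_\theta$.\qed

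\end{document}
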